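# A PREDICTOR-CORRECTOR ALGORITHM WITH LOGARITHMICALLY MANY EVALUATIONS FOR CONVEX OPTIMIZATION WITH UNIVARIATE BLACK-BOX TERMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Darvay's predictor-corrector algorithm for linearly constrained convex optimization (LCCO) performs $O(\sqrt n\log(n/\epsilon))$ iterations and evaluates the Hessian of the objective in each of them. Its stopping test certifies optimality for quadratic objectives, but not in general. We consider problems built from $p$ arbitrary univariate convex functions, accessible only through their values, and a compact convex set with a $\nu$-self-concordant barrier. Given a strictly feasible starting point with conditioning parameter $R$ and error at most $\Delta$, our deterministic algorithm finds a feasible $\epsilon$-optimal point with $O(\sqrt{\nu+p}\,\log((\nu+p)R\Delta/\epsilon))$ Newton systems. It evaluates each univariate function only $O(1+\log(R\Delta/\epsilon))$ times. This count has no separate dependence on the dimension, and its order in $\epsilon$ is optimal for deterministic methods. The result covers LCCO with quadratic, separable and nested terms. General multivariate black-box objectives are not covered.

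*Key words and phrases.* Linearly constrained convex optimization, interior-point methods, predictor-corrector algorithm, universal barrier, evaluation complexity.

## 1. Introduction

Interior point methods (IPMs) solve linear and convex quadratic problems with $n$ nonnegative variables in $O(\sqrt n\log(n/\epsilon))$ iterations. Zhang, Bai and Wang [18] studied a full Newton step method for LCCO with a twice continuously differentiable objective. Darvay [3] gave a predictor-corrector variant, whose main theorem guarantees $x^Ts\le\epsilon$ after $\lceil3\sqrt n\log((x^0)^Ts^0/\epsilon)\rceil$ iterations. The product $x^Ts$ bounds the error when the dual equation holds. Newton steps preserve this equation for quadratic objectives, but Example 2.1 shows that the algorithm can miss the optimum for a smooth separable objective.

Square-root bounds for nonquadratic objectives usually rest on a condition that limits the variation of the Hessian. Examples are due to Monteiro and Adler [14], Zhu [19], den Hertog et al. [6], and Nesterov and Nemirovskii [17]. The constant in that condition multiplies the iteration bound, and derivatives are evaluated in every iteration. More recent IPMs for sums of low-dimensional functions [8, 10] assume that a self-concordant barrier is supplied for each term.

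Another line of work treats the terms as black boxes. Hochbaum and Shanthikumar [7] reduced separable problems to linear ones whose size depends on the subdeterminants of the constraint matrix. Chubanov [2] obtained a polynomial algorithm without this dependence. The closest work is that of Dong, Jiang, Lee, Padmanabhan and Ye [4]. For $p$ terms of bounded dimension and normalized data, they use $O(p\log(p/\epsilon))$ subgradient calls in total. The calls are made one at a time, and the path parameter grows by a factor $1+O(1/p)$ per update. They also point out that an IPM based on the universal barrier takes $\tilde O(\sqrt p)$ iterations, and that lazy updates reduce its total number of calls to $\tilde O(p)$. Here $\tilde O$ hides further logarithmic factors. This total is amortized: the calls are spread over all the iterations, and a single term may be needed in each of them.

For univariate terms we obtain the following bounds simultaneously, under the starting assumptions (A1)-(A3) of Section 2 (Theorem 3.7).

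- The number of Newton systems has the classical order, as if a barrier were known for every term. There is no smoothness constant and no additional logarithmic factor.
- Every term is evaluated $O(1+\log(R\Delta/\epsilon))$ times in the worst case, without derivatives.
- The evaluations form $O(1+\log(\Delta/\epsilon))$ nonadaptive batches.

To our knowledge, earlier methods with a square-root iteration bound only guarantee a number of batches, and of evaluations per term, that is at least of the order of their iteration bound. For a quadratic plus separable objective and the starting point of [3], we need $O(\sqrt n\log(n\Omega/\epsilon))$ Newton systems and only $O(\log(n\Omega/\epsilon))$ termwise evaluations of the objective. Here $\Omega$ is $(x^0)^Ts^0$ plus a second difference of the separable part (Corollary 3.8). We do not lower the exponent of $n$ in the iteration bound, and our absolute constants are much larger than those of [3]. We assume exact real arithmetic.

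Several tools come from earlier work. Refining a grid around the current solution is standard in separable programming [7]. The universal barrier is due to [17], see also [5, 9], and it is applied to inner approximations in [4]. Adaptive predictor steps go back to Mizuno, Todd and Ye [13], and measuring a step in the $4$-norm is familiar from Mądry [12]. Our two contributions are a grid that needs only a constant number of new nodes per stage, and a way to pass from one grid to the next in square-root many steps.

We write $e$ for the all-one vector, $\mathrm{epi}\,g$ for the epigraph of $g$, $\mathbb E$ for expectation, and $a_+=\max\{a,0\}$. All constants hidden in $O(\cdot)$ are absolute.

Section 2 introduces the problem, the barriers and the grids. Section 3 defines the predictor-corrector algorithm and proves its complexity. Section 4 concludes the paper.

## 2. Path-Following with Polygonal Models

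The LCCO problem is

$$(P)\qquad \min\{f(x): Ax=b,\ x\ge0\},$$

with $f$ convex. We first explain why the bound of [3] does not settle the separable case.

**Example 2.1** Let $n=2$, $A=(1,-1)$, $b=0$ and $q=1-2/(3\sqrt2)$. Let $f(x)=\varphi(x_1)+\varphi(x_2)$, where $\varphi$ is smooth and convex, $\varphi'=-1$ on $(-\infty,q]$, and $\varphi'=1$ on $[1,\infty)$. Start the predictor-corrector algorithm of [3], with its default parameters, from $x^0=s^0=e$, $y^0=0$.

At $x=q^ke$, $s=e$, $\mu=q^k$ the Hessian vanishes. The corrector is therefore zero, and the predictor is $\Delta^ax=-2x$, $\Delta^as=0$. Hence the iterates are $x^k=q^ke$. Their complementarity gap tends to zero, while $f(x^k)-f(qe)$ tends to $2q>1$.

We shall solve the problem

$$(C)\qquad c^*=\min_{u\in\mathcal F}c^Tu,\qquad \mathcal F=\{u\in\mathcal Q:\ g_i(v_i(u))\le w_i(u),\ 1\le i\le p\}.$$

Here $\mathcal Q$ is a compact convex set with a computable $\nu$-self-concordant barrier $B$, where $\nu\ge1$. Interiors and derivatives are taken in the affine hull of $\mathcal Q$, so linear equations are allowed. The maps $\pi_i=(v_i,w_i)$ are affine, and $p\ge1$. The functions $g_i:\Re\to\Re\cup\{+\infty\}$ are closed and convex, and we can only ask for their values. Corollaries 3.8 and 3.9 bring instances of $(P)$ to this form. Put

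$$\vartheta=\nu+2p .$$

We are given $u^0\in\mathrm{int}\,\mathcal Q$ and numbers $r_i>0$, $R\ge1$, $\Delta>0$ with the following properties.

**(A1)** $w_i(u^0)>\frac12\big(g_i(v_i(u^0)+r_i)+g_i(v_i(u^0)-r_i)\big)$ for every $i$.

**(A2)** Every $u\in\mathcal F$ satisfies $u^0+(u^0-u)/R\in\mathcal F$, and $|v_i(u)-v_i(u^0)|\le Rr_i$ for every $i$.

**(A3)** $c^Tu^0-c^*\le\Delta$.

After an affine change of the argument of $g_i$ we may assume that $v_i(u^0)=0$ and $r_i=1$. We also set $g_i=+\infty$ outside $[-R,R]$, which leaves $\mathcal F$ unchanged.

We use standard facts about a self-concordant function $F$ with positive definite Hessian [16, Chapter 4]. Let $\|h\|_q=(h^T\nabla^2F(q)h)^{1/2}$, let $\|\cdot\|_q^*$ be the dual norm, and put $\rho=\|h\|_q$. If $\rho<1$, then $q+h\in\mathrm{dom}\,F$ and

$$(1-\rho)\|\cdot\|_q\le\|\cdot\|_{q+h}\le\frac{\|\cdot\|_q}{1-\rho},\tag{1}$$

$$\|\nabla F(q+h)-\nabla F(q)-\nabla^2F(q)h\|_q^*\le\frac{\rho^2}{1-\rho}.\tag{2}$$

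Whenever $q+h\in\mathrm{dom}\,F$,

$$(\nabla F(q+h)-\nabla F(q))^Th\ge\frac{\rho^2}{1+\rho}.\tag{3}$$

If $\lambda=\|\nabla F(q)\|_q^*<1$, then the minimizer of $F$ is within local distance $\lambda/(1-\lambda)$ of $q$, and a Newton step reduces $\lambda$ to at most $(\lambda/(1-\lambda))^2$. A barrier with parameter $\vartheta$ also satisfies

$$\|\nabla F(q)\|_q^*\le\sqrt\vartheta,\qquad \nabla F(q)^Th\le\vartheta\quad\text{if } q+h\in\mathrm{cl\,dom}\,F.\tag{4}$$

Linear images of log-concave random vectors are log-concave. A real log-concave random variable $Y$ with variance $\sigma^2>0$ satisfies $|\mathbb E(Y-\mathbb EY)^3|\le2\sigma^3$ [1, Lemma 2], and its density is at most $1/\sigma$ [11, Lemma 5.5(a)].

By a *polygon* we mean the epigraph $K$ of a convex piecewise linear function $\hat g$ whose domain is a compact interval of positive length. On the half-plane $\mathbb H=\{z\in\Re^2:z_2<0\}$ define $S_K(z)=\max_{\pi\in K}z^T\pi$. For $\pi=(v,w)\in\mathrm{int}\,K$ the universal barrier of $K$ is, up to a constant,

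$$\phi_K(\pi)=\log\int_{\mathbb H}e^{z^T\pi-S_K(z)}\,dz=\log\int_{\Re}\frac{ds}{(w-sv+\hat g^*(s))^2}.\tag{5}$$

Here $\hat g^*$ is the conjugate of $\hat g$, and the second form follows by substituting $z=\kappa(s,-1)$. The first integral is infinite outside $\mathrm{int}\,K$.

Each linear piece of $\hat g^*$ contributes a rational term to (5). Thus the derivatives of $\phi_K$ cost a number of operations proportional to the number of vertices. The same holds for the function $\phi(\pi,t)$ below, since the breakpoints of its integrand do not depend on $t$.

The first lemma collects the properties of this barrier. Part (b) is the planar case of the result of [9].

**Lemma 2.2** *Let $K'$ and $K''$ be polygons, $K(t)=(1-t)K'+tK''$ for $0\le t\le1$, $D=S_{K''}-S_{K'}$, and $\phi(\pi,t)=\phi_{K(t)}(\pi)$. For $\pi\in\mathrm{int}\,K(t)$, let $Z$ have density proportional to $e^{-W}$ on $\mathbb H$, where $W(z)=S_{K(t)}(z)-z^T\pi$.*

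*(a) The function $\phi$ is jointly convex. Its gradient and Hessian are the mean and covariance of $(Z,-D(Z))$.*

*(b) We have $\mathbb EW(Z)=2$, and $\phi(\cdot,t)$ is a $2$-self-concordant barrier for $K(t)$.*

*(c) The function $\phi(\pi,t)-\log t-\log(1-t)$ is self-concordant on $\{(\pi,t):0<t<1,\ \pi\in\mathrm{int}\,K(t)\}$.*

*Proof:* Since $S_{K(t)}=S_{K'}+tD$, part (a) follows by differentiating under the integral.

The function in (c) equals

$$\log\int e^{z^T\pi-(1-t)a-tb}\,dz\,da\,db,$$

with the integral taken over the convex set $\{z\in\mathbb H,\ a\ge S_{K'}(z),\ b\ge S_{K''}(z)\}$. Its second and third directional derivatives are therefore the central moments of a log-concave random variable. The third moment inequality gives self-concordance, and Fatou's lemma shows that the function tends to infinity at the boundary. The same argument applies to $\phi(\cdot,t)$.

The function $W$ is positive and positively homogeneous. Hence $W(Z)$ has density $ae^{-a}$ on $a>0$ and is independent of $Z/W(Z)$. Its mean and variance both equal $2$. For $Y=h^TZ$ this gives $\mathrm{Cov}(Y,W)=2\,\mathbb E(Y/W)=\mathbb EY$. By the Cauchy-Schwarz inequality $(\mathbb EY)^2\le2\,\mathrm{Var}\,Y$, so the barrier parameter is at most $2$. ■

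Given polygons $K_i\subset\mathrm{epi}\,g_i$, consider

$$G(u)=B(u)+\sum_{i=1}^p\phi_{K_i}(\pi_i(u)).\tag{6}$$

If its domain is nonempty, $G$ is a $\vartheta$-self-concordant barrier for the set $\mathcal G=\{u\in\mathcal Q:\pi_i(u)\in K_i\ \forall i\}$, which is contained in $\mathcal F$.

Fix $\tau=10^{-3}$. The *proximity* of $u$ for the pair $(G,a)$ is $\|a+\nabla G(u)\|_u^*$, and $u$ is *centered* if its proximity is at most $\tau$. A *corrector step* is a Newton step for $a^Tu+G(u)$. If the proximity is at most $0.02$, one corrector step yields a centered point.

The next two lemmas are standard.

**Lemma 2.3** *If $u$ is centered for $(G,\eta c)$, $\eta>0$, and $u+h\in\mathcal G$, then*

$$(1-\tau)\|h\|_u\le4\vartheta+\eta c^Th .$$

*In particular, $c^Tu\le\min_{u'\in\mathcal G}c^Tu'+4\vartheta/\eta$.*

*Proof:* Apply (3) to the step $h/2$, and (4) at the point $u+h/2$. As $\rho^2/(1+\rho)\ge\rho-1$, we get $\|h\|_u\le2\vartheta+2-\nabla G(u)^Th$. Centrality gives $-\nabla G(u)^Th\le\tau\|h\|_u+\eta c^Th$, and both assertions follow. ■

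**Lemma 2.4** *Let $\kappa>0$. From a centered point for $(G,a)$ we obtain one for $(G,\kappa a)$ in $O(1+\sqrt\vartheta\,|\log\kappa|)$ corrector steps.*

*Proof:* At a centered point, (4) gives $\|a\|_u^*\le2\sqrt\vartheta$. Multiplying $a$ by a factor within $1/(200\sqrt\vartheta)$ of $1$ leaves the proximity below $0.02$. Alternate such updates with corrector steps. ■

We now construct the polygons. Let $u^1,u^2,\ldots$ be any points of $\mathcal F$, and define the *anchors*

$$\bar u^0=u^0,\qquad \bar u^{k+1}=\tfrac12(\bar u^k+u^{k+1}).$$

The construction is the same for every $i$, so we omit this index. Put $\bar v^k=v(\bar u^k)$ and

$$\alpha_0=\tfrac12,\qquad d_k(v)=\max\{\alpha_k,|v-\bar v^k|\},\qquad \alpha_{k+1}=\tfrac12d_k(\bar v^{k+1}).$$

Then

$$\alpha_k\le R,\qquad \alpha_{k+1}\ge\tfrac12\alpha_k,\qquad |\bar v^{k+1}-\bar v^k|\le2\alpha_{k+1}.\tag{7}$$

Let $j_k=\lceil\log_2\alpha_k\rceil$, $T_0=0$ and $T_k=\alpha_1+\dots+\alpha_k$. To *refresh level $j$ at stage $k$* means to add to the grid the $41$ nodes

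$$\bar v^k+2^{j-2}l,\qquad l=-20,\ldots,20.$$

The levels are scheduled like the digits of a binary counter.

- At stage $0$, refresh the levels $-1,0,\ldots,\lceil\log_2(2R)\rceil$.
- At stage $k\ge1$, refresh level $j_k$. Also refresh every level $j\ge j_k$ for which $(T_{k-1},T_k]$ contains an odd multiple of $2^j$.

Nodes are never removed. Let $K^k$ be the epigraph of the piecewise linear interpolant of $g$ at those nodes of stages $0,\ldots,k$ where $g$ is finite. It is a polygon, because $\pm1$ are such nodes.

The grid remains fine near the moving anchor, although few nodes are added.

**Lemma 2.5** *At most $82$ nodes are added at any stage $k\ge1$. After any stage $k\ge0$, every $v\in[-R,R]$ lies between two nodes at distance at most $d_k(v)/2$ from each other.*

*Proof:* Odd multiples of two different powers $2^j,2^{j'}\ge2^{j_k}$ are distinct multiples of $2^{j_k}$. They differ by at least $\alpha_k$, so they cannot both lie in $(T_{k-1},T_k]$. Thus at most two levels are refreshed.

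For the second assertion let $j=\lceil\log_2d_k(v)\rceil$, so that $j_k\le j\le\lceil\log_2(2R)\rceil$. By (7), the sequence $j_l$ decreases by at most one per stage. Consequently, if $j_l\ge j$ for some $l\le k$, then level $j$ is refreshed at one of the stages $l,\ldots,k$.

Level $j$ has therefore been refreshed at least once: at stage $0$ if $j\ge-1$, and otherwise because $j_0=-1>j$. Let $l\le k$ be the last such stage. Then $j_{l'}<j$ for $l<l'\le k$. As level $j$ was not refreshed again, $(T_l,T_k]$ contains no odd multiple of $2^j$. Hence $T_k-T_l<2^{j+1}$, and (7) gives

$$|v-\bar v^l|\le d_k(v)+2(T_k-T_l)<5\cdot2^j .$$

So $v$ lies between two consecutive nodes of that refresh. Their distance is $2^{j-2}<d_k(v)/2$. ■

The next lemma shows that each polygon contains a half-size copy of the unknown epigraph.

**Lemma 2.6** *For every $k\ge0$,*

$$\tfrac12\big(\pi(\bar u^k)+\mathrm{epi}\,g\big)\subset K^k\subset K^{k+1}\subset\mathrm{epi}\,g .$$

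*In particular, $\pi(\bar u^k)\in K^k$.*

*Proof:* The last two inclusions follow from convexity. We show by induction that there is a finitely valued random variable $\xi$ such that

$$\mathbb E\xi=\bar v^k,\qquad \mathbb E(\xi-\bar v^k)_+\ge\alpha_k,\qquad \mathbb Eg(\xi)\le w(\bar u^k).\tag{8}$$

For $k=0$, take $\xi=\pm1$ with equal probabilities and use (A1).

Assume (8) and let $(v,w)\in\mathrm{epi}\,g$. Let $\xi'$ equal $\xi$ or $v$ according to an independent fair coin. Its mean is $\hat v=\frac12(\bar v^k+v)$. Put

$$\rho=\mathbb E(\xi'-\hat v)_+=\mathbb E(\hat v-\xi')_+ .$$

If $v\ge\bar v^k$, then $\mathbb E(\hat v-\xi)_+$ is at least $\mathbb E(\bar v^k-\xi)_+\ge\alpha_k$, and also at least $\hat v-\bar v^k$. The other case is symmetric. In both cases

$$\rho\ge\tfrac12d_k(\hat v),\qquad \mathbb Eg(\xi')\le\tfrac12(w(\bar u^k)+w).\tag{9}$$

The choice $(v,w)=\pi(u^{k+1})$ gives (8) for $k+1$.

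Return to an arbitrary $(v,w)\in\mathrm{epi}\,g$. The points $\hat v+\rho=\mathbb E\max\{\xi',\hat v\}$ and $\hat v-\rho=\mathbb E\min\{\xi',\hat v\}$ belong to the domain of $g$. By Lemma 2.5 and (9), there are nodes $v',v''$ with

$$\hat v-\rho\le v'\le\hat v\le v''\le\hat v+\rho .$$

Subtract from $g$ a supporting line at $\hat v$, and call the result $\tilde g$. Then $\tilde g\ge0$ and $\tilde g(\hat v)=0$. The interpolant of $\tilde g$ at $\hat v$ is at most

$$\tilde g(v')+\tilde g(v'')\le\tilde g(\hat v-\rho)+\tilde g(\hat v+\rho)\le\mathbb E\tilde g(\min\{\xi',\hat v\})+\mathbb E\tilde g(\max\{\xi',\hat v\})=\mathbb E\tilde g(\xi'),$$

where the second step is Jensen's inequality. Adding the line back, the interpolant of $g$ at $\hat v$ is at most $\mathbb Eg(\xi')$. By (9), this proves the first inclusion. The final assertion follows because $\bar u^k\in\mathcal F$. ■

## 3. Predictor-corrector algorithm

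Let $G^k$ and $\mathcal G^k$ be the barrier (6) and its feasible set for the polygons $K_i^k$. Put

$$\Delta_k=(4/5)^k\Delta,\qquad \eta_k=40\vartheta/\Delta_k,\qquad t_0=10^{-8}/\vartheta .$$

To pass from $G^k$ to $G^{k+1}$ we use the polygons $K_i(t)=(1-t)K_i^k+tK_i^{k+1}$, which grow with $t$. Denote their barrier (6) by $G_t$. Let $\phi_i$, $D_i$, $W_i$ and $Z_i$ be the objects of Lemma 2.2 for these polygons at $\pi=\pi_i(u)$.

For $0<t<1$ we consider $p+1$ self-concordant *blocks*:

$$F_0(u)=B(u),\qquad F_i(\pi,t)=\phi_i(\pi,t)-\log t-\log(1-t)\quad(1\le i\le p).$$

A displacement $(h,\theta)$ of $(u,t)$ induces a displacement of the argument of each $F_i$. Let $|(h,\theta)|_i$ be its local norm, and put

$$\omega(h,\theta)=\Big(\sum_{i=0}^p|(h,\theta)|_i^4\Big)^{1/4}.$$

With $\|\cdot\|_{u,t}$ denoting the local norm of $G_t$, we have

$$\sum_{i=0}^p|(h,0)|_i^2=\|h\|_{u,t}^2,\qquad \omega(h,0)\le\|h\|_{u,t},\qquad \omega(h,\theta)\ge\frac{|\theta|}{\min\{t,1-t\}}.\tag{10}$$

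**Algorithm 3.1** *Let $0<\epsilon<\Delta$ and $N=\lceil\log(\Delta/\epsilon)/\log(5/4)\rceil$. Assume (A1)-(A3). The corrector steps written out below refer to $(G_t,\eta_kc)$.*

**begin**

&emsp;Evaluate the $g_i$ at the nodes of stage $0$;

&emsp;Compute a centered point $u$ for $(G^0,\eta_0c)$ by Lemma 3.6;

&emsp;**for** $k:=0$ **to** $N-2$ **do begin**

&emsp;&emsp;$u^{k+1}:=u$; update the anchor; evaluate the $g_i$ at the nodes of stage $k+1$;

&emsp;&emsp;$t:=t_0$; take a corrector step;

&emsp;&emsp;**while** $t<1-t_0$ **do begin**

&emsp;&emsp;&emsp;$d:=-\nabla^2G_t(u)^{-1}\,\partial_t\nabla G_t(u)$;

&emsp;&emsp;&emsp;$\theta:=\min\{0.1/\omega(d,1),\ 1-t_0-t\}$;

&emsp;&emsp;&emsp;$u:=u+\theta d$; $t:=t+\theta$; (predictor step)

&emsp;&emsp;&emsp;Take a corrector step;

&emsp;&emsp;**end**

&emsp;&emsp;$t:=1$; take a corrector step;

&emsp;&emsp;Compute a centered point $u$ for $(G^{k+1},\eta_{k+1}c)$ by Lemma 2.4;

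&emsp;**end**

&emsp;$u^N:=u$;

**end.**

In Lemmas 3.2-3.5 we fix $k$, write $\eta=\eta_k$ and $\bar u=\bar u^k$, and assume that

$$c^T\bar u-c^*\le\Delta_k.\tag{11}$$

Centrality refers to $(G_t,\eta c)$. We begin by bounding the rate at which the barrier changes with $t$.

**Lemma 3.2** *We have $D_i\ge0$. If $0\le t\le1$ and $u$ is centered, then*

$$-\partial_tG_t(u)=\sum_{i=1}^p\mathbb ED_i(Z_i)\le42\vartheta .$$

*Proof:* Lemma 2.6 gives $K_i^k\subset K_i^{k+1}$ and $\frac12(\pi_i(\bar u)+K_i^{k+1})\subset K_i^k$. In terms of support functions,

$$0\le D_i(z)\le S_{K_i^k}(z)-z^T\pi_i(\bar u)\le W_i(z)+z^T(\pi_i(u)-\pi_i(\bar u)).$$

Put $h=\bar u-u$. Take expectations, sum over $i$, and use Lemma 2.2 and (4):

$$\sum_i\mathbb ED_i\le2p-(\nabla G_t(u)-\nabla B(u))^Th\le\vartheta-\nabla G_t(u)^Th\le\vartheta+\tau\|h\|_{u,t}+\eta c^Th .$$

Since $u\in\mathcal F$, (11) gives $\eta c^Th\le40\vartheta$. The anchor belongs to the feasible set of $G_t$ by Lemma 2.6, so Lemma 2.3 gives $\|h\|_{u,t}\le45\vartheta$. The bound follows. ■

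The blocks $F_i$ are singular at $t=0$ and $t=1$. The next lemma justifies the two small jumps that avoid these values.

**Lemma 3.3** *Let $0\le t\le1-t_0$, and let $u$ be centered at $t$. Then its proximity at $t+t_0$ is at most $8\tau$.*

*Proof:* The point $u$ stays in the domain because the polygons grow. The density of $Z_i$ is multiplied by $e^{-t_0D_i}/(1-q_i)$, where $q_i=\mathbb E(1-e^{-t_0D_i})$. All expectations are taken at $t$. By Lemma 3.2,

$$\sum_iq_i\le42\vartheta t_0=4.2\cdot10^{-7}.$$

Fix a direction $h$, and let $Y_i=Z_i^T(\pi_i(u+h)-\pi_i(u))$ have variance $\sigma_i^2$. Then $\sum_i\sigma_i^2\le\|h\|_{u,t}^2$. Since $0\le1-e^{-t_0D_i}\le1$, the mean of $Y_i$ changes in absolute value by

$$\frac{\big|\mathbb E[(Y_i-\mathbb EY_i)(1-e^{-t_0D_i})]\big|}{1-q_i}\le\frac{\sigma_i\sqrt{q_i}}{1-q_i}.$$

Summing and applying the Cauchy-Schwarz inequality, we obtain $\|\nabla G_{t+t_0}(u)-\nabla G_t(u)\|_{u,t}^*\le\tau$.

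If $\sigma_i>0$, the new density of $Y_i$ is at most $1/((1-q_i)\sigma_i)$. A density bounded by $\beta$ has variance at least $1/(12\beta^2)$, so the new variance is at least $\sigma_i^2/16$. Therefore $\nabla^2G_{t+t_0}(u)\succeq\nabla^2G_t(u)/16$, and the new proximity is at most $4(\tau+\tau)$. ■

We next consider a predictor step.

**Lemma 3.4** *Let $t_0\le t<1-t_0$, and let $u$ be centered at $t$. After the predictor step the point is in the domain of $G_{t+\theta}$, and its proximity is at most $0.0135$.*

*Proof:* Put $\rho_i=|(\theta d,\theta)|_i$. Then $\sum_i\rho_i^4\le10^{-4}$, so every $\rho_i\le0.1$. By (1), every block stays in its domain and its local norm shrinks by a factor of at least $0.9$.

The choice of $d$ makes the first-order change of $\nabla G_t(u)$ vanish. By (2) and (10), every direction $h$ satisfies

$$\big|h^T(\nabla G_{t+\theta}(u+\theta d)-\nabla G_t(u))\big|\le\sum_{i=0}^p|(h,0)|_i\,\frac{\rho_i^2}{0.9}\le\frac{0.01}{0.9}\,\|h\|_{u,t}.$$

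The new proximity is thus at most $(\tau+0.01/0.9)/0.9<0.0135$. ■

By Lemmas 3.3 and 3.4, each corrector step in the loop restores centrality. It remains to count the predictor steps.

**Lemma 3.5** *The inner loop is executed $O(\sqrt\vartheta)$ times.*

*Proof:* Let $u(t)$ minimize $\eta c^Tu+G_t(u)$, and let $M(t)=-\partial_tG_t(u)$ evaluated at $u=u(t)$. Lemma 3.2 gives $0\le M(t)\le42\vartheta$.

Consider a predictor step from $(u,t)$ to $(u^+,t')$, where $t'=t+\theta$. Unless it is the last one, $\omega(\theta d,\theta)=0.1$. The bound on the distance to a minimizer, Lemma 3.4 and (1) give

$$\|u(t)-u\|_{u,t}\le0.0011,\qquad \|u(t')-u^+\|_{u,t}\le0.016 .$$

By (10) and the triangle inequality, $\omega(u(t')-u(t),\theta)$ lies in $[0.082,0.118]$. Let $\rho_i$ be the block norms of this displacement, now measured at $(u(t),t)$. By (1),

$$0.08\le\Big(\sum_i\rho_i^4\Big)^{1/4}\le0.12 .$$

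Let $J_i$ be the left-hand side of (3) for the block $F_i$ and the displacement from $(u(t),t)$ to $(u(t'),t')$. Then $J_i\ge\rho_i^2/1.12$, so

$$\Big(\sum_iJ_i^2\Big)^{1/2}>\frac1{200}.\tag{12}$$

Write $J_0=\tilde J_0$ and $J_i=\tilde J_i+\chi$ for $i\ge1$, where

$$\chi=\frac{\theta^2}{tt'}+\frac{\theta^2}{(1-t)(1-t')}$$

is the contribution of the two logarithms. Convexity of $B$ and of the $\phi_i$ gives $\tilde J_i\ge0$. At both minimizers the gradient of the barrier with respect to $u$ equals $-\eta c$. Only the derivatives with respect to $t$ therefore contribute to the sum:

$$\sum_{i=0}^p\tilde J_i=\theta\,(M(t)-M(t')).$$

The same identity holds for any $t<t'$, so $M$ is nonincreasing. Now (12) yields

$$\theta\,(M(t)-M(t'))+\sqrt p\,\chi>\frac1{200},$$

and one of the two terms exceeds $1/400$.

Suppose that the first term does so in $N_1$ steps. The step lengths sum to at most $1$, and the decreases of $M$ sum to at most $42\vartheta$. By the Cauchy-Schwarz inequality,

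$$\frac{N_1}{20}\le\sum\sqrt{\theta\,(M(t)-M(t'))}\le\sqrt{42\vartheta}.$$

Suppose that the second term exceeds $1/400$. In this step $\log(t/(1-t))$ increases by some $\ell\ge\theta/t'+\theta/(1-t)$. By (10) we have $\theta\le0.1\min\{t,1-t\}$, and hence $\chi\le1.2\,\ell^2$. It follows that $\ell>1/(22p^{1/4})$. The total increase of $\log(t/(1-t))$ is at most $2\log(1/t_0)$, so there are at most $44p^{1/4}\log(10^8\vartheta)=O(\sqrt\vartheta)$ such steps. ■

The initial point is centered by the usual auxiliary path [17].

**Lemma 3.6** *A centered point for $(G^0,\eta_0c)$ can be computed in $O(\sqrt\vartheta\log(\vartheta R))$ corrector steps, without further evaluations of the $g_i$.*

*Proof:* By (A1), $u^0$ is in the domain of $G^0$. It is centered for $(G^0,a)$ with $a=-\nabla G^0(u^0)$.

Let $u\in\mathcal G^0$. By (A2) and Lemma 2.6, $u^0+(u^0-u)/(2R)\in\mathcal G^0$. Hence (4), (A2) and (A3) give

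$$|a^T(u-u^0)|\le2R\vartheta,\qquad |c^T(u-u^0)|\le R\Delta .$$

Every unit ball of a local norm of $G^0$ lies in $\mathcal G^0$. Therefore $\|a\|_u^*\le2R\vartheta$ and $\|c\|_u^*\le R\Delta$ throughout the domain.

Use Lemma 2.4 to reduce $a$ to $\tau a/(2R\vartheta)$. Replace this vector by $\tau c/(R\Delta)$. The proximity is then at most $3\tau$, and one corrector step restores centrality. A second application of Lemma 2.4 leads to $\eta_0c$. ■

We can now prove the main result.

**Theorem 3.7** *Let problem $(C)$ satisfy (A1)-(A3), let $\vartheta=\nu+2p$, and let $0<\epsilon<\Delta$. Algorithm 3.1 is well defined and returns $u^N\in\mathcal F$ with $c^Tu^N-c^*\le\epsilon$. It solves*

$$O\Big(\sqrt\vartheta\,\log\frac{\vartheta R\Delta}{\epsilon}\Big)$$

*Newton systems. Each function $g_i$ is evaluated at no more than*

$$41(\log_2R+4)+368\log\frac\Delta\epsilon$$

*points. The evaluations form $N=\lceil\log(\Delta/\epsilon)/\log(5/4)\rceil$ batches, and all points of a batch are known before the batch begins.*

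*Proof:* We prove by induction that (11) holds and that $u^{k+1}$ is centered for $(G^k,\eta_kc)$. For $k=0$ this follows from (A3) and Lemma 3.6.

Assume the claim for $k$, and let $u^*$ solve $(C)$. By Lemma 2.6, $\frac12(\bar u^k+u^*)\in\mathcal G^k$. Lemma 2.3 then gives

$$c^Tu^{k+1}-c^*\le\frac{\Delta_k}2+\frac{4\vartheta}{\eta_k}=\frac35\Delta_k.\tag{13}$$

Averaging (11) and (13) yields $c^T\bar u^{k+1}-c^*\le\frac45\Delta_k=\Delta_{k+1}$. By Lemmas 3.3-3.5 and 2.4, the next pass of the outer loop produces a centered point for $(G^{k+1},\eta_{k+1}c)$ with $O(\sqrt\vartheta)$ Newton systems. This completes the induction.

For $k=N-1$, (13) gives $c^Tu^N-c^*\le\Delta_N\le\epsilon$, and $u^N\in\mathcal G^{N-1}\subset\mathcal F$. The initialization and the $N-1$ passes together give the bound on Newton systems.

Stage $0$ refreshes at most $\log_2R+4$ levels. By Lemma 2.5, the other stages add at most $82(N-1)\le368\log(\Delta/\epsilon)$ nodes. ■

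The order of the evaluation bound in $\epsilon$ cannot be improved by a deterministic method. Minimizing a convex function $g:[-1,1]\to[0,1]$ to accuracy $\epsilon$ requires $\Omega(\log(1/\epsilon))$ calls in the worst case, even if subgradients are returned [15]. This is the instance of $(C)$ with $p=1$, $u=(v,w)$, objective $w$, $\mathcal Q=[-1,1]\times[-1,4]$, $u^0=(0,2)$, $r_1=1$ and $R=\Delta=2$.

We return to problem $(P)$. The starting condition below holds for the default proximity parameter $5/13$ of [3], since $(8/13)^2>1/3$.

**Corollary 3.8** *Consider $(P)$ with*

$$f(x)=\tfrac12x^THx+a_0^Tx+\sum_{j=1}^pg_j(a_j^Tx),$$

*where $H\succeq0$, $a_1,\ldots,a_p\ne0$, and the $g_j:\Re\to\Re$ are convex and differentiable. Suppose that we are given $x^0>0$, $s^0>0$ and $y^0$ with*

$$Ax^0=b,\qquad A^Ty^0+s^0=\nabla f(x^0),\qquad x_i^0s_i^0\ge\frac{\Gamma}{3n}\ \ \forall i,\qquad\text{where }\Gamma=(x^0)^Ts^0 .$$

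*Put $r_j=\sum_i|a_{ji}|x_i^0$ and*

$$\Omega=\Gamma+\sum_{j=1}^p\big(g_j(a_j^Tx^0+r_j)+g_j(a_j^Tx^0-r_j)-2g_j(a_j^Tx^0)\big).$$

*Let $0<\epsilon<\Gamma$ and $L=\log((n+p)\Omega/\epsilon)$. A feasible point whose objective value is within $\epsilon$ of the optimum can be found with $O(\sqrt{n+p}\,L)$ Newton systems. Besides the derivatives $g_j'(a_j^Tx^0)$, only $O(L)$ values of each $g_j$ are used.*

*Proof:* Let $\tilde g_j(v)=g_j(a_j^Tx^0+v)-g_j(a_j^Tx^0)-g_j'(a_j^Tx^0)v\ge0$, and put $v_j=a_j^T(x-x^0)$ and $q(x)=\frac12(x-x^0)^TH(x-x^0)$. If $Ax=b$, then

$$f(x)-f(x^0)+\Gamma=(s^0)^Tx+q(x)+\sum_j\tilde g_j(v_j).\tag{14}$$

Take $u=(x,w_0,\ldots,w_p)$, $c^Tu=(s^0)^Tx+\sum_{j=0}^pw_j$, $\Lambda=(4p+6)\Omega$, and

$$\mathcal Q=\{u:\ Ax=b,\ x\ge0,\ q(x)\le w_0,\ w_1,\ldots,w_p\ge0,\ c^Tu\le\Lambda\}.$$

This set is compact, and its logarithmic barrier has parameter $\nu=n+p+2$. Impose the constraints $\tilde g_j(v_j)\le w_j$. By (14), every feasible $x$ with $f(x)\le f(x^0)$ lifts to a point of $\mathcal F$, and an $\epsilon$-optimal point of $(C)$ gives one of $(P)$.

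Start from $x^0$ with all $w_j=2\Omega$. Then (A1) holds. Since $c^*\ge0$ and $c^Tu^0\le\Lambda/2$, (A3) holds with $\Delta=\Lambda/2$.

We verify (A2) with $R=3n\Lambda/\Gamma$. For $u\in\mathcal F$ we have $0\le x_i\le\Lambda/s_i^0\le Rx_i^0$, so $|v_j|\le Rr_j$. The point $u'=u^0+(u^0-u)/R$ satisfies $Ax'=b$, $x'\ge0$ and $|v_j'|\le r_j$. Moreover,

$$\tilde g_j(v_j')\le\Omega,\qquad q(x')\le\frac{\Lambda}{R^2}\le\Omega,\qquad w_j'\ge2\Omega-\frac\Lambda R\ge\Omega,\qquad c^Tu'\le2c^Tu^0\le\Lambda .$$

Hence $u'\in\mathcal F$. Finally, $\epsilon<\Gamma$ gives $\log(\vartheta R\Delta/\epsilon)=O(L)$, and Theorem 3.7 applies. ■

For example, let $f$ be a convex quadratic plus $\sum_ig_i(x_i)$, let $x^0=s^0=e$, and suppose that $g_i(0)-2g_i(1)+g_i(2)\le n^{O(1)}$. Then we obtain the order $\sqrt n\log(n/\epsilon)$ of [3] for the error in the objective itself. The separable part is evaluated only $O(\log(n/\epsilon))$ times.

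Since the functions $g_i$ occur in the constraints of $(C)$, they may also be nested.

**Corollary 3.9** *Suppose that $(P)$ has a bounded feasible set containing a positive point, and that $f$ is computed by*

$$w_j=g_j\big(\ell_j(x,w_1,\ldots,w_{j-1})\big)\quad(1\le j\le p),\qquad f(x)=\ell_{p+1}(x,w).$$

*Assume that the $\ell_j$ are affine with nonnegative coefficients on $w$. Assume also that each $g_j:\Re\to\Re$ is convex, and is nondecreasing whenever $\ell_j$ involves $w$. Then $(P)$ has a representation $(C)$ with $\vartheta=n+4p$ that satisfies (A1)-(A3) for some $R$ and $\Delta$ independent of $\epsilon$. Given these starting data, the bounds of Theorem 3.7 hold for $(P)$.*

*Proof:* Replace each equation by $g_j(\ell_j)\le w_j$ and minimize $\ell_{p+1}$. By induction on $j$, a feasible $w$ dominates the computed one, so the relaxation is exact. At a positive feasible $x^0$, choose $w_1^0,\ldots,w_p^0$ successively so large that (A1) holds with $r_j=1$.

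Let $\mathcal Q=\{Ax=b,\ x\ge0,\ |w_j|\le\Lambda\ \forall j\}$, where $\Lambda$ exceeds all $|w_j^0|$ and all $|w_j|$ at an optimal solution. Then $\nu=n+2p$. The starting point is interior to the compact set $\mathcal F$, so (A2) and (A3) hold for some finite $R$ and $\Delta$. ■

## 4. Conclusion

We have given a predictor-corrector algorithm for convex problems whose black-box part consists of univariate convex functions. From a strictly feasible point satisfying (A1)-(A3), it returns a feasible $\epsilon$-optimal solution within the classical square-root bound on Newton systems, with no smoothness assumption. Each function is evaluated only logarithmically many times, which is the optimal order in $\epsilon$ for deterministic methods. The grid construction is one-dimensional, and we make no claim for black-box terms of several variables.

## References

[1] S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. arXiv:1412.1587.

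[2] S. Chubanov. A polynomial-time descent method for separable convex optimization problems with linear constraints. *SIAM Journal on Optimization*, 26(1):856–889, 2016.

[3] Zs. Darvay. A predictor-corrector algorithm for linearly constrained convex optimization. *Studia Universitatis Babeş-Bolyai, Series Informatica*, 54(2), 2009.

[4] S. Dong, H. Jiang, Y.T. Lee, S. Padmanabhan, and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.

[5] O. Güler. Barrier functions in interior point methods. *Mathematics of Operations Research*, 21(4):860–885, 1996.

[6] D. den Hertog, F. Jarre, C. Roos, and T. Terlaky. A sufficient condition for self-concordance, with application to some classes of structured convex programming problems. *Mathematical Programming*, 69:75–88, 1995.

[7] D.S. Hochbaum and J.G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 37(4):843–862, 1990.

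[8] Y.T. Lee, Z. Song, and Q. Zhang. Solving empirical risk minimization in the current matrix multiplication time. arXiv:1905.04447, 2019.

[9] Y.T. Lee and M.-C. Yue. Universal barrier is $n$-self-concordant. *Mathematics of Operations Research*, 46(3):1129–1148, 2021.

[10] Y.P. Liu, R. Peng, C. Tang, A. Weng, and J. Yang. Adaptive matrix sparsification and applications to empirical risk minimization. arXiv:2512.02003, 2025.

[11] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3):307–358, 2007.

[12] A. Mądry. Navigating central path with electrical flows: from flows to matchings, and back. In *Proceedings of FOCS*, pages 253–262, 2013.

[13] S. Mizuno, M.J. Todd, and Y. Ye. On adaptive-step primal-dual interior-point algorithms for linear programming. *Mathematics of Operations Research*, 18(4):964–981, 1993.

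[14] R.D.C. Monteiro and I. Adler. An extension of Karmarkar type algorithm to a class of convex separable programming problems with global linear rate of convergence. *Mathematics of Operations Research*, 15(3):408–422, 1990.

[15] A.S. Nemirovsky and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[16] Yu. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[17] Yu. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM, 1994.

[18] M. Zhang, Y.Q. Bai, and G.Q. Wang. A new primal-dual path-following interior-point algorithm for linearly constrained convex optimization. *Journal of Shanghai University*, 12(6):475–480, 2008.

[19] J. Zhu. A path following algorithm for a class of convex programming problems. *Zeitschrift für Operations Research*, 36:359–377, 1992.
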